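# The Exact Cost of Avoiding Lock-Down When Suggesting Popular Items

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a system that suggests $s$ items to users who tend to imitate suggestions, in the model of Vojnović, Cruise, Gunawardena, and Marbach. We ask how precise a rule based on selection frequencies can be if it must never lock down to wrong items. Popularities are assumed distinct. Rules obey a mild continuity condition and may switch among finitely many modes on a fixed schedule. Suppose that a suggestion multiplies the odds of an item by at most $\alpha$, and that the $s$th most popular item is at least $\gamma$ times as popular as the next. We show that the optimal worst-case number of wrong suggestions per user, measured as an upper limit in time, is exactly
$$\frac{(\alpha-\gamma)^+}{(\alpha-1)(\gamma+1)},$$
whatever the number of items and whatever $s$. If $s=1$ or $\alpha\le s+1$, the optimum is attained without a schedule, by a rule that reads four counts and almost surely learns the entire true ranking. For $s=1$ and unrestricted imitation, this rule suggests one of the two most selected items, in proportion to its lead over the third.

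**Index Terms**—Popularity ranking, suggestion, imitation, lower bound, urn process.

## 1 Introduction

We study a system that counts how often each item is selected and uses these counts to choose a short list of suggestions. Suggested items attract extra selections, so the counts partly reflect the system's own past choices. An item that takes an early lead may then keep it forever.

Vojnović, Cruise, Gunawardena, and Marbach [1] determined when this *lock-down* affects TOP, the rule that suggests the most selected items. They analyzed three randomized alternatives, PROP, M2S, and FM2S, all of which give up some precision. The loss can be large. If the $s$ best items are twice as popular as each of many others, almost all suggestions of PROP and M2S are wrong, as are about half of those of FM2S.

How much of this loss is necessary? We answer this question for rules that, like TOP and PROP, see the selection frequencies and keep no record of what was suggested. Some loss is unavoidable, because an observed lead may be either real or created by the rule, and the rule must treat both cases alike. However, the unavoidable loss is less than half an item per suggestion set, and we find it exactly.

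Section 2 gives the definitions, Section 3 summarizes the results, and Section 4 discusses earlier work. The rules are described in Section 5, the theorems are stated in Section 6, and Section 7 gives numerical values. Proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 User's Choice Model

There are $c$ items, and every suggestion set has size $s$, where $1\le s<c$. The true popularity is an unknown probability vector $r$ with positive entries. We write $r_S=\sum_{i\in S}r_i$, and $r_{(k)}$ for the $k$th largest entry. A user who is shown $S$ selects item $i$ with probability
$$q_i(S)=r_i\,(a_S+g_S1_{i\in S}),\qquad a_S=1-p_S,\quad g_S=p_S/r_S. \tag{1}$$
We treat both cases of this model considered in [1].

**Case 1.** $p_S=p$, where $0\le p<1$.

**Case 2.** $p_S=\beta r_S/(1+\beta r_S)$, where $\beta\ge0$. Equivalently, the weight of each suggested item is multiplied by $1+\beta$.

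The *boost* is $\max_S(1+g_S/a_S)$. It equals $1+p/((1-p)\min_S r_S)$ in Case 1 and $1+\beta$ in Case 2.

An *instance* consists of a vector $r$ with distinct entries and one of these choice models. For $1<\alpha\le\infty$, let $\mathcal I(\alpha)$ be the set of instances with boost at most $\alpha$. Thus $\mathcal I(\infty)$ allows every $p<1$ and every $\beta$. The *gap* of an instance is $r_{(s)}/r_{(s+1)}$, and $S^*$ is the set of its $s$ most popular items.

### 2.2 Ranking and Suggesting Items

Let $V_i(t)$ be the number of selections of item $i$ by the first $t$ users, and let $\rho(t)=V(t)/t$. Items are ranked by their counts, with a fixed tie break. This is rank rule 1 of [1]. The first $s$ items are the *leaders*.

A *mode* is a map $f$ from frequency vectors to distributions over suggestion sets, subject to one continuity condition. Every $\rho$ with positive entries must be a limit of continuity points $\rho^n$ of $f$ that have distinct entries and satisfy $f(\rho^n)\to f(\rho)$. Jumps such as those of TOP are allowed.

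A *frequency rule* consists of finitely many modes and a deterministic schedule. After $t$ selections, it draws the suggestion set $S_t$ from $f(\rho(t))$, where $f$ is the mode scheduled for time $t$. The first set is arbitrary. The rule is *stationary* if it has a single mode, as TOP and PROP do.

A rule is *$\alpha$-safe* if, on every instance in $\mathcal I(\alpha)$, the set of leaders almost surely equals $S^*$ infinitely often. Our lower bound needs only this weak requirement, while our rules eventually rank all items correctly.

Let $\mathcal F_t$ be the history of the first $t$ users. The *loss* at time $t$ is
$$\ell_t=\mathbb E\big(|S_t\setminus S^*|\ \big|\ \mathcal F_t\big),$$
so the expected precision in the sense of [1] is $1-\ell_t/s$. For $\gamma>1$, the *worst-case loss* $L(\alpha,\gamma)$ of a rule is the least $L$ such that $\limsup_t\ell_t\le L$ almost surely, on every instance in $\mathcal I(\alpha)$ with gap at least $\gamma$.

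## 3 Summary of Results

Define
$$\Lambda(\alpha,\gamma)=\frac{(\alpha-\gamma)^+}{(\alpha-1)(\gamma+1)},\qquad \Lambda(\infty,\gamma)=\frac1{\gamma+1}.$$
Our main result is that, for all $c>s\ge1$, $1<\alpha\le\infty$, and $\gamma>1$,
$$\min_{\alpha\text{-safe frequency rules}}L(\alpha,\gamma)=\Lambda(\alpha,\gamma). \tag{2}$$
The identity also holds for each of the two choice models separately.

Theorem 1 gives the lower bound. Theorem 2 shows that a stationary rule, GAP, attains it when $s=1$ or $\alpha\le s+1$. Theorem 3 shows that a rule with two modes, ALT, attains it for all $s$ and $\alpha$. Neither rule depends on $\gamma$, and for $\alpha=\infty$ neither has any parameter other than $s$.

Theorem 4 compares (2) with earlier approaches. In Case 1, the limit distributions found in [1] for PROP, M2S, and FM2S lose at least $1/(\gamma+1)$ on *every* instance with gap $\gamma$. With many items, their worst-case losses are at least $s/\gamma-o(1)$. The theorem also shows that excluding wrong equilibria, a common way to rule out lock-down, can be very costly. For symmetric continuous stationary rules and unrestricted imitation, it forces a worst-case precision of at most $\gamma s/c$.

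## 4 Related Work

The closest work is [1], which supplies the model, the precision measure, and the rules with which we compare. It analyzes particular rules and gives no lower bound on the loss of a class of rules.

A stationary frequency rule defines a generalized urn, as studied by Hill, Lane, and Sudderth [2] and by Arthur, Ermoliev, and Kaniovski [3]. Under suitable conditions, such urns reach stable equilibria with positive probability and avoid unstable ones; see also Pemantle [4]. Our proofs follow both principles, and for two items our lower bound is essentially the classical stability criterion. GAP is not smooth, so we prove the nonconvergence statement that we need directly.

Analytis, Gelastopoulos, and Stojic [5] characterized the limits of processes whose increments depend only on the current ranking. Our Lemma 1 adapts their argument that the ranking eventually stops changing. Gelastopoulos et al. [6] relate lock-in between two options to the jump in social influence at a tie. Maldonado et al. [7] proved convergence to a unique equilibrium when social influence is a sublinear power of market share and display positions are fixed. These papers analyze given forms of feedback, whereas we optimize over the feedback.

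Tennenholtz et al. [8] study learning under popularity bias by an algorithm that knows what it displayed. Algorithms that log their suggestions, such as rank rule 2 of [1], are outside the scope of (2).

## 5 Algorithms

Let $w,u,v,x$ be the items currently ranked $s-1,\ s,\ s+1,\ s+2$. If $s=1$, all terms involving $w$ are omitted. If $c=s+1$, then $x$ is a dummy item with $V_x=r_x=0$. We use the convention $0/0=0$.

A *swap rule* suggests the leaders, except that it replaces $u$ by $v$ with some probability $y_t\le1/2$. Both of our rules are swap rules, and both use the nondecreasing function
$$\lambda(\tau)=\frac{(\tau-\eta)^+}{(1-\eta)(1+\tau)},\qquad \eta=1/\alpha.$$
Note that $\lambda(1/\gamma)=\Lambda(\alpha,\gamma)$, and that $\lambda(\tau)\le\tau/(1+\tau)$ for $\tau\le1$.

### 5.1 A Stationary Rule

> GAP (SWAP BY NEIGHBORING GAPS)
>
> $d\leftarrow V_u-V_v$
>
> $h\leftarrow\min\{V_w-V_u,\ V_v-V_x\}$
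>
> *Replace $u$ by $v$ with probability* $\min\{h/(d+2h),\ \lambda(V_v/V_u)\}$

For $\alpha=\infty$ the second term of the minimum is redundant. If also $s=1$, the rule chooses between $u$ and $v$ in proportion to $V_u-V_x$ and $V_v-V_x$.

This special case shows the idea. In Case 1, the two leads over $x$ grow at rates
$$(1-p)(r_u-r_x)+p(1-y_t)\quad\text{and}\quad(1-p)(r_v-r_x)+p\,y_t.$$
Imitators add to the leads in proportion to their sizes, so on average they leave the ratio of the leads unchanged. The ratio is therefore steered by the unbiased users, however rare they are.

### 5.2 A Rule with Two Modes

> ALT (ALTERNATING PHASES)
>
> *At a time $t$ with $n!\le t<(n+1)!$:*
>
> **If** *$n$ is odd, suggest the leaders*
>
> **If** *$n$ is even, replace $u$ by $v$ with probability* $\lambda(V_v/V_u)$

The phases of ALT are too long for practical use. Its purpose is to show that the lower bound is tight for all parameters.

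Both rules are frequency rules. Their modes are continuous wherever the entries of $\rho$ are distinct. At other points, the condition of Section 2.2 is met by separating tied entries in the order of the tie break. For GAP at a point with $d=h=0$, we do this so that $h/d\to0$.

## 6 Analytical Results

### 6.1 The Lower Bound

**Theorem 1.** *Let $1<\alpha\le\infty$ and $\gamma>1$, and fix either choice model.*

1. ***Lock-down.*** *Consider any algorithm, with any amount of memory. Suppose there are $y<\Lambda(\alpha,\gamma)$ and $t_0$ with the following property. Whenever $t\ge t_0$, all counts are positive, and $V_{(s)}>\gamma V_{(s+1)}$, the conditional expected number of nonleaders in $S_t$ is at most $y$. Then, on some instance in $\mathcal I(\alpha)$, with positive probability the leaders are the $s$ least popular items at all large times.*
2. ***Loss.*** *Every $\alpha$-safe frequency rule has $L(\alpha,\gamma)\ge\Lambda(\alpha,\gamma)$. This remains true if the loss is evaluated only on instances without imitation.*

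By item 2, protection against imitation has a cost even when nobody imitates.

### 6.2 Rules That Attain the Bound

**Theorem 2.** *Suppose that $s=1$ and $1<\alpha\le\infty$, or that $s\ge2$ and $1<\alpha\le s+1$. On every instance in $\mathcal I(\alpha)$, GAP almost surely has the following properties.*

1. ***Limit ranking.*** *At all large times, the counts rank all $c$ items in their true order.*
2. ***Loss.*** $\limsup_t\ell_t\le\Lambda(\alpha,\ r_{(s)}/r_{(s+1)})$.

With seven suggestions in Case 2, for example, GAP tolerates an eightfold boost for every $r$ with distinct entries. By Theorem 1, TOP is not $\alpha$-safe for any $\alpha>1$. In Case 1 with $s\ge2$, the condition on the boost is restrictive when some items are very rare. The next theorem needs no such condition.

**Theorem 3.** *For every $s\ge1$ and $1<\alpha\le\infty$, both conclusions of Theorem 2 hold for ALT on every instance in $\mathcal I(\alpha)$.*

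Theorems 1 and 3 together prove (2).

### 6.3 Comparison with Earlier Approaches

Let $\rho^\gamma$ be proportional to $(\gamma,\dots,\gamma,1,\dots,1)$, where $s$ entries equal $\gamma$. An *equilibrium* of a mode $f$ is a vector $\rho$ that equals the mean of $q(S)$ when $S$ is drawn from $f(\rho)$. It is *wrong* if some leader of $\rho$ is less popular than some nonleader.

**Theorem 4.** *Let $\gamma>1$.*

1. ***Earlier rules.*** *In Case 1, consider the limit distributions given in [1] for PROP, M2S, and FM2S (for FM2S, in the stationary regime assumed there). On every instance with gap $\gamma$, each has mean loss at least $1/(\gamma+1)$. At $r=\rho^\gamma$, PROP and M2S have precision at most $\gamma s/(\gamma s+c-s)$, and FM2S has mean loss $s(c-s)/(s+\gamma(c-s))$.*
2. ***Wrong equilibria.*** *Let $f(\rho^\gamma)$ be invariant under the relabelings that fix $\rho^\gamma$. Suppose that it includes each leader with probability greater than*
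$$\frac{\gamma s+(\gamma-1)(c-s)/(\alpha-1)}{\gamma s+c-s}. \tag{3}$$
*Then, in either choice model, $\rho^\gamma$ is a wrong equilibrium for some two-valued $r$ and some boost at most $\alpha$.*

The formulas of [1] are continuous in $r$ at $\rho^\gamma$, so the values in item 1 are approached by instances with distinct entries. By item 2, the expression (3) bounds the worst-case precision of any stationary rule that is symmetric and continuous at $\rho^\gamma$ and has no wrong equilibrium for any $r$, ties included, at boost at most $\alpha$. GAP does have wrong equilibria. The main work in proving Theorem 2 is to show that the process never settles in one.

## 7 Numerical Results

The table evaluates the preceding formulas for $s=7$ and $c=100$. Its entries are worst-case limit precisions, rounded to two decimals.

| Rule | $\gamma=1.1$ | $\gamma=1.5$ | $\gamma=2$ |
|---|---|---|---|
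| PROP and M2S (upper bound) | 0.08 | 0.10 | 0.13 |
| FM2S (upper bound) | 0.15 | 0.37 | 0.52 |
| Upper bound (3), $\alpha=3$ | 0.12 | 0.33 | 0.57 |
| Optimum for $\alpha=3$, attained by GAP | 0.94 | 0.96 | 0.98 |
| Optimum for $\alpha=\infty$, attained by ALT | 0.93 | 0.94 | 0.95 |

## 8 Concluding Remarks

We determined the precision that a frequency rule must give up to avoid lock-down, and showed that it suffices to randomize between the two items at the cutoff. We do not know whether a stationary rule attains the optimum when $s\ge2$ and $\alpha>s+1$. Rates of convergence, and the behavior of GAP when popularities are exactly tied, also remain to be studied.

## Appendix

Under any algorithm, each user selects item $i$ with conditional probability at least $a_{\min}r_i>0$, where $a_{\min}=\min_Sa_S$. By the *drift* of a process we mean its conditional expected increment.

We use the following standard bound. Suppose that $X$ has bounded increments and drift at least $\delta>0$ before a stopping time $T$. Then $e^{-\theta X}$, stopped at $T$, is a supermartingale for some $\theta>0$ that depends only on $\delta$ and the bound on the increments. Hence
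$$\Pr(X_t\le0\text{ for some }t\le T)\le e^{-\theta X_0}. \tag{4}$$

### A.1 Proof of Theorem 1

**Item 1.** Since $y<\Lambda(\alpha,\gamma)$, there is a finite $\beta\in(0,\alpha-1)$ such that
$$1+\beta(1-y)>\gamma(1+\beta y). \tag{5}$$
Use Case 2 with this $\beta$, or Case 1 with $p/(1-p)=\beta s/c$. For uniform $r$, both have boost $1+\beta$ and give
$$q_i(S)=\frac{1+\beta1_{i\in S}}{c+\beta s}. \tag{6}$$
Take $r$ with distinct entries, close enough to uniform that the boost is at most $\alpha$. Let $W$ be the set of its $s$ least popular items.

Suppose that $t\ge t_0$, that all counts are positive, and that $V_i>\gamma V_j$ for all $i\in W$ and $j\notin W$. We have $|W\setminus S_t|=|S_t\setminus W|$. Hence each $i\in W$ is suggested with probability at least $1-y$, and each $j\notin W$ with probability at most $y$. By (5) and (6), if $r$ is close enough to uniform, all the differences $V_i-\gamma V_j$ have drift at least some fixed $\delta>0$.

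With positive probability, the first users select each item of $W$ exactly $n$ times and every other item once. Take $n\ge t_0$. By (4), the conditional probability that one of the differences ever becomes nonpositive is then at most $c^2e^{-\theta(n-\gamma)}$. This is less than 1 for large $n$.

**Item 2.** Suppose that the worst-case loss on instances without imitation is $y<\Lambda(\alpha,\gamma)$. Let $f$ be a mode that is used infinitely often. Let $\rho$ be a continuity point of $f$ with distinct positive entries and $\rho_{(s)}>\gamma\rho_{(s+1)}$.

On the instance $r=\rho$ without imitation, $\rho(t)\to\rho$ almost surely. Therefore $f(\rho)$ suggests at most $y$ nonleaders in expectation. By the continuity condition on modes, the same holds at every positive $\rho$ with $\rho_{(s)}>\gamma\rho_{(s+1)}$. After a finite time, only modes that are used infinitely often occur. Item 1 now shows that the rule is not $\alpha$-safe. □

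### A.2 Properties of Swap Rules

Put $\kappa_S=a_S+g_S$. Let $S=U\cup\{i\}$ and $S'=U\cup\{j\}$, where $i,j\notin U$ and $r_i>r_j$. In both choice models,
$$a_S\le a_{S'},\qquad r_ig_S\ge r_jg_{S'},\qquad r_i\kappa_S\ge r_j\kappa_{S'}. \tag{7}$$
In Case 1 this follows from $a_S=1-p$ and $g_S=p/r_S$. In Case 2 it follows from $a_S=1/(1+\beta r_S)$ and $g_S=\beta a_S$.

**Lemma 1.** *Under a swap rule, the ranking is almost surely constant from some time on. In the final ranking, the items above $u$ are in their true order, and so are the items below $v$.*

**Proof.** Let $r_i>r_j$, and suppose that $i$ is ranked above $j$. Then $V_i-V_j$ has drift at least $a_{\min}(r_i-r_j)$. If $(i,j)\ne(u,v)$, this is because $i$ is suggested whenever $j$ is. If $(i,j)=(u,v)$, it follows from (7) and $y_t\le1/2$.

At any such time, the next user selects $i$ with probability at least $a_{\min}r_i$. By (4), the difference then stays positive forever with probability at least $1-e^{-\theta}$. By Lévy's zero-one law, almost surely either $i$ is above $j$ at all large times, or it is above $j$ only finitely often. This proves the first claim.

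If two items are eventually both always suggested, or both never suggested, the drift bound holds whichever is ranked higher. This proves the second claim. □

It therefore suffices to work on each of countably many events $E$, on which the ranking equals a given one, ordered as in Lemma 1, at all times $t\ge t_0$. The items $w,u,v,x$ are now fixed. The ranking is correct if and only if $r_w>r_u>r_v>r_x$.

Let $U$ be the set of the first $s-1$ items, and let $S^0=U\cup\{u\}$ and $S^1=U\cup\{v\}$. Write $a_j,g_j,\kappa_j$ for the values at $S^j$, and set
$$q(z)=(1-z)q(S^0)+zq(S^1),\qquad z_t=\frac1t\sum_{n<t}y_n\in[0,\tfrac12].$$
On $E$, the strong law for martingales and the definition of $z_t$ give
$$V(t)/t=q(z_t)+o(1),\qquad z_{t+1}-z_t=\frac{y_t-z_t}{t+1}. \tag{8}$$
We write $\omega=z/(1-z)\in[0,1]$.

**Lemma 2.** *On an instance in $\mathcal I(\alpha)$, the following hold almost surely on $E$.*

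1. *If $r_v>r_u$, there is $\delta>0$ such that $\lambda(V_v/V_u)\ge z_t+\delta$ for all large $t$.*
2. *If $r_v<r_u$ and always $y_t\le\lambda(V_v/V_u)$, then $\limsup_ty_t\le\lambda(r_v/r_u)$.*

**Proof.** By (8), $V_v/V_u=\tau(z_t)+o(1)$, where
$$\tau(z)=\frac{r_v(a_0+\omega\kappa_1)}{r_u(\kappa_0+\omega a_1)}.$$
Suppose that $r_v>r_u$. Then (7) and $a_0/\kappa_0\ge\eta$ give
$$\tau(z)>\frac{a_0+\omega\kappa_0}{\kappa_0+\omega a_0}\ge\frac{\eta+\omega}{1+\eta\omega}.$$
The inequality between the outer terms is equivalent to $\lambda(\tau(z))>z$. Item 1 follows by compactness of $[0,1/2]$.

Now suppose that $\varphi=r_v/r_u<1$. Put $m=a_0+\omega a_1>0$. By (7),
$$\tau(z)\le\frac{m\varphi+g_0\omega}{m+g_0}. \tag{9}$$
Also, $y_t/(1-y_t)\le V_v/V_u$. Fix $\epsilon>0$. By (9), for large $t$, the difference $y_t-z_t$ is below a negative constant whenever $z_t\ge\varphi/(1+\varphi)+\epsilon$. The steps in (8) tend to zero and $\sum1/t$ diverges, so $\limsup z_t\le\varphi/(1+\varphi)$. Using (9) again, we obtain $\limsup V_v/V_u\le\varphi$, which proves item 2. □

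When the ranking is correct, $\ell_t=y_t$. Lemma 2 thus gives the loss bounds in Theorems 2 and 3, once we have shown that the final ranking is correct.

### A.3 A Nonconvergence Lemma

**Lemma 3.** *Let $\xi_k$ be finitely many nonzero linear forms, each with coefficients summing to zero, and let $X_t=\min_k\xi_k(V(t))$. Fix $t_1\ge1$ and $\bar\mu\ge1$. Let $G$ be the event that, at every $t\ge t_1$, all the processes $\xi_k(V(t))$ have the same drift, and this drift equals $\mu_tX_t/t$ for some $\mu_t\in[1,\bar\mu]$. Then $\Pr(G,\ X_t/t\to0)=0$.*

**Proof.** Let $M_k$ be the martingale part of $\xi_k(V(t))$. Its increments are bounded. Their conditional variances are bounded away from zero, because the coefficients of $\xi_k$ are not all equal and every selection probability is bounded away from zero.

A martingale $M$ with bounded increments and predictable variation $W_t\to\infty$ satisfies $\liminf M_t/\sqrt{2W_t\log\log W_t}=-1$ almost surely [9]. Hence $\liminf M_k(t)/\sqrt t=-\infty$.

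Suppose that $X_t=O(\sqrt t)$ on a path in $G$. The accumulated drift is then $O(\sqrt t)$, and $\xi_k(V(t))\ge X_t$ gives $M_k(t)\ge-O(\sqrt t)$. Such paths have probability zero. So, for every $H>0$, the stopping time
$$T=\inf\{t\ge t_1:\ |X_t|\ge H\sqrt t\}$$
is almost surely finite on $G$.

On $\{T<\infty\}$, define
$$m_n=\max_k|M_k(n)-M_k(T)|,\qquad Z=\sum_{n\ge T}\frac{m_n}{n^2}+\sup_{n\ge T}\frac{m_n}{n}.$$
Doob's $L^2$ inequality, applied on the blocks $[2^jT,2^{j+1}T)$, gives $\mathbb E(Z\mid\mathcal F_T)\le K/\sqrt T$, where $K$ does not depend on $H$. By Markov's inequality,
$$\Pr\big(T<\infty,\ Z>H/(2\sqrt T)\big)\le2K/H.$$

Consider a path in $G$ with $T<\infty$ and $Z\le H/(2\sqrt T)$. Since the forms have a common drift,
$$|X_n-J_n|\le m_n,\qquad\text{where } J_n=X_T+\sum_{j=T}^{n-1}\mu_jX_j/j.$$
These relations are unchanged when $X$ and $J$ are negated, so assume that $X_T>0$. If $X_j\ge0$, then $J_{j+1}\ge J_j+(J_j-m_j)/j$, and therefore
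$$\frac{J_{j+1}}{j+1}\ge\frac{J_j}{j}-\frac{m_j}{j^2}.$$
Induction on $n$ now gives $X_n/n\ge X_T/T-Z\ge H/(2\sqrt T)$ for all $n\ge T$. On this path, $X_n/n$ does not tend to zero.

We conclude that $\Pr(G,\ X_t/t\to0)\le2K/H$, and $H$ is arbitrary. □

### A.4 Proof of Theorem 2

#### A.4.1 The Direction of Motion

We work on an event $E$. Define the linear forms
$$D(V)=V_u-V_v,\qquad N_x(V)=V_v-V_x,\qquad N_w(V)=V_w-V_u,$$
and let $P_k=D+2N_k$ for $k\in\{x,w\}$. All of these are nonnegative at $V(t)$ for $t\ge t_0$. The swap probability of GAP is the minimum of $\lambda(V_v/V_u)$ and the numbers $y_t^k=N_k(V(t))/P_k(V(t))$. Put
$$Q_k(z)=N_k(q(z))-zP_k(q(z)).$$
By (8), $N_k(V(t))-z_tP_k(V(t))=t(Q_k(z_t)+o(1))$. Moreover, $P_k(V(t))\le2t$, and $P_k(V(t))=0$ implies $N_k(V(t))=0$. So, for each $\epsilon>0$ and all large $t$,
$$Q_k(z_t)\ge\epsilon\ \Rightarrow\ y_t^k\ge z_t+\tfrac\epsilon4,\qquad Q_k(z_t)\le-\epsilon\ \Rightarrow\ y_t^k\le z_t-\tfrac\epsilon4. \tag{10}$$

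Expanding (1) gives $Q_k(z)=(1-z)^2(A_k+B_k\omega+C_k\omega^2)$, where
$$\begin{aligned}
A_x&=a_0(r_v-r_x),& B_x&=\kappa_1r_v-\kappa_0r_u+(a_0-a_1)r_x,& C_x&=a_1(r_x-r_u),\\
A_w&=\kappa_0(r_w-r_u),& B_w&=a_0r_v-a_1r_u-(\kappa_0-\kappa_1)r_w,& C_w&=\kappa_1(r_v-r_w).
\end{aligned}$$
In particular, $Q_k(0)=A_k\ne0$. Let $\sigma$ be the sign of $r_v-r_u$.

**Lemma 4.** *Under the assumptions of Theorem 2, $\sigma Q_k(1/2)>0$. If $\sigma A_k>0$, then $\sigma Q_k>0$ throughout $[0,1/2]$. Otherwise, $Q_k$ has exactly one zero in this interval, and the zero is simple.*

**Proof.** We have
$$4Q_k(\tfrac12)=-2D(q(\tfrac12))=(a_0+a_1)(r_v-r_u)+r_vg_1-r_ug_0,$$
which has sign $\sigma$ by (7). The last claim follows because $Q_k$ has degree at most two.

Suppose that $\sigma A_k>0$. If $\sigma C_k\le0$, then $\sigma(A_k+B_k\omega+C_k\omega^2)$ is concave and positive at both ends of $[0,1]$, so it is positive throughout. If $\sigma C_k>0$, it is enough to show that $\sigma B_k\ge0$. For $k=x$, this follows from (7).

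For $k=w$, we have $s\ge2$, so the boost is at most $s+1$. The signs of $A_w$ and $C_w$ place $r_w$ between $r_u$ and $r_v$. By Lemma 1, $w$ is the least popular item of $U$. Hence
$$\max\{r_{S^0},r_{S^1}\}\ge s\,r_w. \tag{11}$$
In Case 1,
$$B_w=(r_v-r_u)\Big(1-p-\frac{p\,r_w}{r_{S^0}r_{S^1}}\Big).$$
The second factor is nonnegative by (11) and the bound $p/\min\{r_{S^0},r_{S^1}\}\le s(1-p)$.

In Case 2, put $R=r_U+r_u+r_v\le1$. Then
$$B_w=a_0a_1(r_v-r_u)\big(1+\beta R-(1+\beta)\beta r_w\big).$$
The last factor is at least $(1+\beta)(R-\beta r_w)$, which is nonnegative by (11) and $\beta\le s$. □

This is the only place where the restriction $\alpha\le s+1$ is used.

#### A.4.2 Wrong Rankings with $r_u>r_v$

If the ranking is wrong and $r_u>r_v$, then $r_v<r_x$ or $r_w<r_u$. Thus $A_k<0$ for some $k$, and Lemma 4 gives $Q_k<0$ on $[0,1/2]$. By (10), $y_t-z_t$ is eventually below a negative constant. Then (8) gives $z_t\to-\infty$, which is impossible. So $\Pr(E)=0$.

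#### A.4.3 Wrong Rankings with $r_v>r_u$

**Step 1: $z_t$ converges.** By Lemma 4, each $Q_k$ either is positive on $[0,1/2]$ or changes sign once, from negative to positive. Hence $Q=\min_kQ_k$ has at most one zero.

Consider a point where $Q\ne0$. By (10) and item 1 of Lemma 2, when $t$ is large and $z_t$ is near this point, $y_t-z_t$ has the sign of $Q$ and is bounded away from zero. By (8), the sequence $z_t$ cannot converge to such a point, and eventually it can cross the point in only one direction. Therefore $z_t$ converges, and its limit is a zero $z^*\in(0,1/2)$ of $Q$. If $Q$ has no zero, this already gives $\Pr(E)=0$.

Let $\mathcal K=\{k:Q_k(z^*)=0\}$. For $k\in\mathcal K$, we have $A_k<0$ and $Q_k'(z^*)>0$. In particular, $k$ is not the dummy item.

**Step 2: the denominators do not vanish.** For $k\in\mathcal K$, let $e_k=P_k(q(z^*))$. We claim that $e_k>0$ if $\Pr(E)>0$.

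Both $N_k(q(z^*))$ and $D(q(z^*))$ are limits of nonnegative numbers. So if the claim fails, both are zero. The affine function $N_k(q(z))$ is negative at $z=0$, where it equals $A_k$. The affine function $D(q(z))$ is negative at $z=1/2$. Their slopes therefore have opposite signs, and $(N_k+bD)(q(z))$ vanishes identically for some $b>0$.

Start the process $(N_k+bD)(V(t))$ at time $t_0$ in the given ranking, and stop it when the ranking first changes. It is a martingale that is bounded below, so it converges almost surely. On $E$ it is never stopped, and it jumps by one each time item $k$ is selected. This happens infinitely often almost surely, a contradiction.

**Step 3: the limit is repelling.** By Step 2, $y_t^k\to z^*$ for $k\in\mathcal K$. The other terms of the minimum that defines $y_t$ eventually exceed $z^*$ by a positive constant. So $y_t=\min_{k\in\mathcal K}y^k_t$ for large $t$.

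For $k\in\mathcal K$, the affine function $(N_k-z^*P_k)(q(z))$ vanishes at $z^*$, and its slope is $b_k=Q_k'(z^*)+e_k>e_k$. Define $\xi_k=(N_k-z^*P_k)/b_k$. This form is nonzero, its coefficients sum to zero, and $\xi_k(q(z))=z-z^*$. Thus all the processes $\xi_k(V(t))$ have the same drift, which for large $t$ is
$$y_t-z^*=\min_{k\in\mathcal K}\ \frac{b_k\,t}{P_k(V(t))}\cdot\frac{\xi_k(V(t))}{t}.$$
The first factor tends to $b_k/e_k\in(1,\infty)$. Put $X_t=\min_{k\in\mathcal K}\xi_k(V(t))$ and $\bar\mu=1+\max_{k\in\mathcal K}b_k/e_k$. For large $t$, the drift then equals $\mu_tX_t/t$ for some $\mu_t\in[1,\bar\mu]$.

On the other hand, $X_t/t\to0$ by (8). Lemma 3, applied for every $t_1$, gives $\Pr(E)=0$.

Every wrong final ranking therefore has probability zero, which proves item 1. Item 2 follows from Lemma 2. □

### A.5 Proof of Theorem 3

We work on an event $E$ of positive probability. At the end of an odd phase $n$, we have $z_t\le1/(n+1)$. By (8), $q(S^0)$ is a limit point of $V(t)/t$, so its entries are weakly ordered according to the final ranking. This gives $\kappa_0r_w\ge\kappa_0r_u$ and $a_0r_v\ge a_0r_x$.

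Suppose that $r_v>r_u$. By Lemma 2, $y_t\ge z_t+\delta$ throughout every late even phase. By (8), $z_t$ then increases during phase $n$ by at least $\delta(\log(n+1)-o(1))$. This is impossible, since $z_t\in[0,1/2]$.

Hence $r_w>r_u>r_v>r_x$, and the final ranking is correct. The loss bound follows from Lemma 2. □

### A.6 Proof of Theorem 4

**Item 1.** Number the items in decreasing order of $r$. By Theorems 2 and 3 of [1], the limit probability of $S$ is proportional to $\sum_{i\in S}r_i$ under PROP, and to $\prod_{i\in S}r_i$ under M2S. In both cases, replacing item $s$ by item $s+1$ in $S^*$ gives a set whose probability is at least $1/\gamma$ times that of $S^*$. So $\Pr(S\ne S^*)\ge1/(\gamma+1)$.

By the same theorems, the ratio of an item's suggestion frequency to its popularity is nonincreasing in its popularity. The suggestion frequencies sum to $s$, which gives the stated precision bound at $\rho^\gamma$.

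By Theorem 5 of [1], FM2S suggests each item $i\le c'$ with frequency $1-\nu/r_i$, where $\nu=(c'-s)/\sum_{j\le c'}r_j^{-1}$. Here $c'$ is the largest $i$ such that $r_i\sum_{j\le i}r_j^{-1}>i-s$, so $c'\ge s+1$. The mean loss $\ell$ therefore satisfies both $\ell\ge\nu/r_s$ and $\ell\ge1-\nu/r_{s+1}$. It follows that $(r_s+r_{s+1})\ell\ge r_{s+1}$, that is, $\ell\ge1/(\gamma+1)$. At $\rho^\gamma$ we have $c'=c$, and $\ell=s\nu/r_1$ takes the stated value.

**Item 2.** Let $\pi$ be the inclusion probability of a leader. That of a nonleader is $\pi'=s(1-\pi)/(c-s)$. Since $\pi$ exceeds (3), some finite $\beta\in(0,\alpha-1)$ satisfies $1+\beta\pi>\gamma(1+\beta\pi')$.

Let $r$ be two-valued and close to uniform, with the smaller value on the leaders of $\rho^\gamma$. By symmetry, the mean of $q(S)$ under $f(\rho^\gamma)$ takes one value on the leaders and another on the nonleaders. Without imitation, the ratio of the first value to the second is less than 1. At the imitation level used in (6), the ratio exceeds $\gamma$ and the boost is at most $\alpha$, provided that $r$ is close enough to uniform. At some intermediate level the ratio equals $\gamma$, and the mean of $q(S)$ is then $\rho^\gamma$. □
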